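\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[utf8]{inputenc}

\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\I}{\operatorname{I}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\e}{\mathrm{e}}

\title{\fontsize{14pt}{16pt}\selectfont\textbf{An Approximation Scheme with a Tight Exponent for the Privacy Funnel with Differential Privacy Guarantees}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
An organisation that publishes data has to protect the secrets correlated with it. Lopuha\"a-Zwakenberg, Tong and \v{S}kori\'c showed that the most informative sanitisation protocol under Local Differential Privacy or Local Information Privacy can be obtained from the vertices of a polytope. Listing these vertices is expensive when the data alphabet is large. We give an approximation scheme that avoids it. For both metrics and every privacy level, the scheme returns a protocol that meets the privacy constraint exactly and retains a fraction $1-\delta$ of the optimal mutual information. It runs in time $r^{O(r)}\delta^{-(r+3)}N^{O(1)}$, where $N$ is the input length and $r$ is the rank of the joint distribution, which is at most the number of values of the secret. We also show that, under the Strong Exponential Time Hypothesis, the exponent of $1/\delta$ cannot be lowered to $(1-\gamma)r$ for any $\gamma>0$. Finally, when only logarithmic dependence on $1/\delta$ is allowed, the best exponent of the running time is $\Theta(r)$ under the Exponential Time Hypothesis. The lower bounds hold at every fixed privacy level, including perfect privacy.
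\end{abstract}

\section{Introduction}

A data aggregator holds a record $X$ for each of its users and wishes to publish it. The record is correlated with a secret $S$, so the aggregator publishes $Y=\mathcal{Q}(X)$ instead, where $\mathcal{Q}$ is a random function called a sanitisation protocol. Let $a$ and $c$ be the numbers of values of $X$ and $S$. These are often very different: a record with several attributes has thousands of possible values, while a secret such as a diagnosis may have only a few.

The Privacy Funnel \cite{makhdoumi} asks for a protocol that keeps much information about $X$ and little about $S$. Lopuha\"a-Zwakenberg, Tong and \v{S}kori\'c \cite{lts} studied a version with worst-case guarantees, in which leakage is measured by Local Differential Privacy (LDP) or Local Information Privacy (LIP).

\begin{problem}[\cite{lts}]\label{prob:pf}
Given $p_{S,X}$ and $\varepsilon\geq0$, maximise $\I(X;Y)$ over the protocols that satisfy $\varepsilon$-LDP (respectively $\varepsilon$-LIP) with respect to $S$.
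\end{problem}

The main theorem of \cite{lts} solves this problem by vertex enumeration, in dimension $a^2-a$ for LDP and in dimension $a-1$ for LIP. Two difficulties remain.
\begin{enumerate}
\item Even the smaller polytope can have $(a/c)^c$ vertices. This happens for $\varepsilon=0$ when $S$ is a function of $X$ with fibres of equal size. The explicit protocols proposed in \cite{lts} for large alphabets have no guarantee relative to the optimum.
\item The theorem does not say how much of this cost belongs to the problem and how much to the method.
\end{enumerate}

\subsection{New contributions}

We address both difficulties. Call a protocol \emph{$\delta$-optimal} if it satisfies the privacy constraint exactly and its utility is at least $1-\delta$ times the maximum in Problem \ref{prob:pf}.

\begin{theorem}[Theorems \ref{thm:exact}, \ref{thm:scheme} and \ref{thm:lower} paraphrased]\label{thm:main}
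Let $p_{S,X}$ and $\e^{\varepsilon}\geq1$ be rational, of total bit length $N$, and let $r\leq\min(a,c)$ be the rank of the matrix $p_{S,X}$. The following hold for both LDP and LIP.
\begin{enumerate}
\item An optimal protocol is given by a linear program with at most $(2ac)^r$ variables. A $\delta$-optimal protocol can thus be found in time $(N+\log\frac1\delta)^{O(r)}$.
\item A $\delta$-optimal protocol can be found deterministically in time $r^{O(r)}\delta^{-(r+3)}N^{O(1)}$.
\item Fix $\varepsilon$, and allow any function of $r$ as a factor in the running time. Under the Exponential Time Hypothesis (ETH), the exponent in 1) cannot be $o(r)$. Under the Strong Exponential Time Hypothesis (SETH), the exponent $r+3$ in 2) cannot be $(1-\gamma)r$ for any $\gamma>0$.
\end{enumerate}
\end{theorem}

The first part is a short extension of known arguments, and the other two are the main results. In the second part, the exponent of $N$ is an absolute constant, so the dependence on the data alphabet no longer worsens with the number of secrets. The error is relative, so the guarantee remains meaningful when the optimal utility is tiny. No assumption on $\varepsilon$ or on the smallest probabilities is needed. Together, the second and third parts show that under SETH the best exponent of $1/\delta$ is $(1+o(1))r$.

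Section \ref{sec:setting} fixes the notation. The three parts are proved in Sections \ref{sec:exact}, \ref{sec:scheme} and \ref{sec:lower}.

\subsection{Related work}

Linear programs over extremal outputs go back to \cite{kairouz} for LDP with respect to $X$, and to \cite{rassouli} for perfect privacy. The latter paper also bounds the number of vertices in terms of the rank, which gives the case $\varepsilon=0$ of Theorem \ref{thm:exact}. After \cite{lts}, vertex enumeration was used for robust LDP \cite{robust}, where the polytope already has dimension $a-1$, for pointwise maximal leakage \cite{grosse}, and for lift-based measures \cite{zarrabian}. Approximations for small $\varepsilon$ are derived in \cite{zamani}. Additive schemes for signalling with constrained posteriors are given in \cite{babichenko} for a constant number of states, which here means constant $a$.

Bruno and Vaccaro \cite{bruno} proved that the original Privacy Funnel is NP-hard. Coban, Shkel and Telatar \cite{coban} proved that it is NP-complete to decide whether the optimum at $\varepsilon=0$ equals $\Ent(X|S)$, and they decide this in time $2^cN^{O(1)}$. A neighbouring problem imposes LDP with respect to $X$ and measures the information kept about a hidden hypothesis. It is solved for two hypotheses in \cite{ghazi}. Ravi \cite{ravi} gives an additive approximation for it whose polynomial degree grows with the number of hypotheses, together with a W[1]-hardness result. We know of no earlier relative approximation scheme or tight exponent for Problem \ref{prob:pf}.

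Like \cite{coban,ravi}, we work with the dual linear program. Separating a dual approximately by a knapsack-type dynamic program \cite{ibarra} is an idea of Karmarkar and Karp \cite{kk}. The additional work here is to restore exact privacy at a small relative loss, for which we use the barycentric spanners of \cite{ak}. Our lower bound passes through a form of joint mixability \cite{wang}. It uses the sum-of-squares device of Behrend \cite{behrend}, following the lower bound for Subset Sum in \cite{abhs}. It also uses the evaluation of low-degree polynomials on secret shares, known from instance hiding and multiparty communication \cite{beaver,bgkl}.

\section{Mathematical Setting}\label{sec:setting}

The alphabets of $X$, $Y$, $S$ are $\mathcal{X}$, $\mathcal{Y}$, $\mathcal{S}$, of sizes $a$, $b$, $c$. Values of probability zero are discarded. A protocol is a matrix $Q_{y|x}=\mathbb{P}(Y=y|X=x)$, and $S-X-Y$ is a Markov chain. We write $p=p_X$ and $\lambda=\e^{\varepsilon}$, and we measure information in nats. The parameters $N$ and $r$ are as in Theorem \ref{thm:main}, and running times count bit operations. Inequalities and absolute values of vectors are taken coordinatewise.

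\begin{definition}[\cite{lts}]
For an output $y$, put $\Lambda_s=\mathbb{P}(Y=y|S=s)/\mathbb{P}(Y=y)$. A protocol satisfies $\varepsilon$-LDP, respectively $\varepsilon$-LIP, if every output satisfies
\begin{align}
\forall s,s'\colon&\quad \Lambda_s\leq\lambda\Lambda_{s'}, &&\text{\emph{(LDP)}}\label{eq:ldp}\\
\forall s\colon&\quad \lambda^{-1}\leq\Lambda_s\leq\lambda. &&\text{\emph{(LIP)}}\label{eq:lip}
\end{align}
\end{definition}

Fix one of the two metrics. We refer to (\ref{eq:ldp}) or (\ref{eq:lip}) as the \emph{privacy inequalities}, call a protocol \emph{private} if it satisfies them, and write $\OPT$ for the maximum in Problem \ref{prob:pf}.

Let $U$ be the $c\times a$ matrix $p_{S|X}$, which has rank $r$. If $v$ is the posterior of $X$ given $Y=y$, then $\Lambda_s$ equals $\Lambda_s(v):=(Uv)_s/p_s$. Let $\Delta\subset\mathbb{R}^a$ be the polytope of probability vectors $v$ for which the $\Lambda_s(v)$ satisfy the privacy inequalities, and let $\mathcal{V}$ be its vertex set. The columns of $U$ sum to $1$, so
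\begin{equation}\label{eq:fibre}
v\in\Delta,\ \ v'\geq0,\ \ Uv'=Uv\quad\Longrightarrow\quad v'\in\Delta.
\end{equation}
Put $D(v)=\sum_xv_x\ln(v_x/p_x)$.

\begin{lemma}[See \cite{lts,rassouli,robust}]\label{lem:lp}
One has
\begin{equation}\label{eq:lp}
\OPT=\max\Big\{\sum_{v\in\mathcal{V}}\alpha_vD(v):\ \alpha\geq0,\ \sum_{v\in\mathcal{V}}\alpha_vv=p\Big\}.
\end{equation}
Every feasible $\alpha$ defines a private protocol $Q_{v|x}=\alpha_vv_x/p_x$ of utility $\sum_v\alpha_vD(v)$, and a basic feasible $\alpha$ gives $b\leq a$. The same holds if finitely many points of $\Delta$ are added to $\mathcal{V}$.
\end{lemma}

\begin{proof}
Under $Q$, the output $v$ has probability $\alpha_v$ and posterior $v$, which gives its privacy and utility. Conversely, the posteriors of a private protocol lie in $\Delta$ and average to $p$. Since $D$ is convex, splitting them into vertices does not decrease the average of $D$. The bound on $b$ holds because there are $a$ equations.
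\end{proof}

\section{Optimizing $\mathcal{Q}$ exactly}\label{sec:exact}

The rank enters through the following lemma. If $\Delta=\{p\}$, which can be tested by linear programming, then the constant protocol is optimal. We exclude this case in the present section and the next.

\begin{lemma}\label{lem:vertex}
Every $v\in\mathcal{V}$ has at most $r$ nonzero coordinates. It also satisfies $D_{\min}\leq D(v)\leq N$, for a number $D_{\min}=2^{-N^{O(1)}}$ that depends only on $N$. In particular $\OPT\geq D_{\min}$.
\end{lemma}

\begin{proof}
If the support of $v$ has more than $r$ elements, it contains the support of some $w\neq0$ with $Uw=0$. By (\ref{eq:fibre}), $v\pm tw\in\Delta$ for small $t$, so $v$ is not a vertex.

The point $p>0$ lies in the relative interior of $\Delta$. Indeed, for $\varepsilon>0$ all privacy inequalities are strict at $p$, and for $\varepsilon=0$ we have $\Delta=\{v\geq0:Uv=Up\}$. Hence every vertex differs from $p$. Vertices have bit length $N^{O(1)}$, so Pinsker's inequality gives the lower bound. The upper bound follows from $p_x\geq2^{-N}$.
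\end{proof}

\begin{theorem}\label{thm:exact}
In time $(2ac)^rN^{O(1)}$ one can list at most $(2ac)^r$ points of $\Delta$ that include all of $\mathcal{V}$. The program (\ref{eq:lp}) over these points gives an optimal protocol, and a $\delta$-optimal protocol can be computed in time $(N+\log\frac1\delta)^{O(r)}$.
\end{theorem}

\begin{proof}
Let $v\in\mathcal{V}$ have a support of size $j\leq r$. For LIP, $v$ is the unique solution of the equations that set the other coordinates to zero, the equation $\sum_xv_x=1$, and $j-1$ of the $2c$ privacy inequalities taken as equations.

For LDP, $\Delta$ is the projection of the polytope of pairs $(v,t)$ in which $v$ is a probability vector and $t\leq\Lambda_s(v)\leq\lambda t$ for all $s$. Our $v$ is the image of a vertex of this polytope, and that vertex is determined in the same way by $j$ of these $2c$ inequalities.

In both cases there are at most $a^r(2c)^r$ linear systems to try, and we keep the unique solutions that lie in $\Delta$. For the last claim, round the costs $D(v)$ to within $\delta D_{\min}/2$ and solve the resulting rational program.
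\end{proof}

\section{Optimizing $\mathcal{Q}$ up to a factor $1-\delta$}\label{sec:scheme}

We now remove $r$ from the exponent of $N$.

\begin{theorem}\label{thm:scheme}
For every $\delta\in(0,1)$, a $\delta$-optimal protocol with rational entries and $b\leq a$ can be computed deterministically in time $r^{O(r)}\delta^{-(r+3)}N^{O(1)}$.
\end{theorem}

We use three known algorithmic facts.
\begin{enumerate}
\item[(F1)] Suppose a polyhedron is defined by rational inequalities with a known bound on their bit length, and is given by a separation oracle. Then one can decide in oracle-polynomial time whether it is empty \cite[Ch.~6]{gls}.
\item[(F2)] A rational point of a rational polytope of dimension $m$, given by inequalities, can be written in polynomial time as a convex combination of at most $m+1$ vertices \cite[Ch.~6]{gls}.
\item[(F3)] Suppose a compact set $Z$ spans $\mathbb{R}^m$. With polynomially many linear optimisations over $Z$, one can find a basis of $\mathbb{R}^m$ among the returned points in which every point of $Z$ has all coordinates in $[-2,2]$ \cite{ak}.
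\end{enumerate}

We may assume that $1/\delta$ is a power of $2$. For $v\in\mathcal{V}$, let $\tilde D(v)$ be a rational number with $D(v)\leq\tilde D(v)\leq(1+\delta)D(v)$, computed by a fixed rule. By Lemma \ref{lem:vertex} this takes time $(N+\log\frac1\delta)^{O(1)}$. The dual of (\ref{eq:lp}) has the constraints $\varphi\cdot v\geq D(v)$, and the main step is to separate them approximately.

\begin{proposition}\label{prop:sep}
Given $\varphi\in\mathbb{Q}^a$ of bit length $N_\varphi$, Algorithm \ref{alg:sep} below either returns a $v\in\mathcal{V}$ with $\varphi\cdot v<\tilde D(v)$, or accepts. If it accepts, then $\varphi\cdot v\geq(1-\delta)D(v)$ for all $v\in\mathcal{V}$. Its running time is
\begin{equation*}
r^{O(r)}\big(\tfrac1\delta\ln\tfrac2\delta\big)^{r+2}\big(N+N_\varphi+\log\tfrac1\delta\big)^{O(1)}.
\end{equation*}
\end{proposition}

The algorithm guesses the order of magnitude of $D(v)$, finds a sparse vector that is nearly private, and then corrects it.

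\subsection{Working at one scale}

For $t\geq0$ let $f_x(t)=t\ln(t/p_x)-t+p_x$, and let $f(v)=\sum_xf_x(v_x)$. Each $f_x$ is convex and nonnegative, and $f=D$ on probability vectors. Given a scale $\sigma>0$, let $\omega_x$ be the power of $2$ with
\begin{equation*}
16\sigma\max(\sigma,p_x)\leq\omega_x^2<64\sigma\max(\sigma,p_x),
\end{equation*}
and put
\begin{equation*}
u_x=\max(0,p_x-\omega_x),\qquad\|z\|=\sum_x|z_x|/\omega_x.
\end{equation*}

\begin{lemma}\label{lem:mix}
\begin{enumerate}
\item If $v\geq0$ and $f(v)\leq\sigma$, then $0\leq v-u\leq2\omega$.
\item Let $z,t\geq0$ with $\|z\|,\|t\|\leq4r$, and let $0<\theta\leq\frac12$. Then
\begin{multline*}
f(u+(1-\theta)z+\theta t)\\
\geq(1-\theta)f(u+z)-2^{11}r^2\theta\big(2+\ln\tfrac1\theta\big)\sigma.
\end{multline*}
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The loss in the second part is proportional to $\sigma$, and this is what makes the final error relative.

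\subsection{Separating the dual}

Let $\theta=2^{-j}$ for the least $j\geq1$ with $2^{14}r^2(2+j)2^{-j}\leq\delta$, and let $K=3r(r+1)/\theta$. Then $K=O(r^4\delta^{-1}\log(2r/\delta))$. For a scale $\sigma$, define the polytopes
\begin{align*}
\mathcal{C}&=\left\{z\in\mathbb{R}^a:\begin{array}{l}0\leq z\leq2\omega,\ \ \|z\|\leq2r,\\ u+z\in\Delta,\ \ \varphi\cdot(u+z)\leq\sigma\end{array}\right\},\\
\mathcal{W}&=\{w\in\mathbb{R}^a:|w|\leq z\text{ for some }z\in\mathcal{C}\}.
\end{align*}
Suppose $\mathcal{C}\neq\varnothing$. Let $A$ be the matrix $U$ with $\varphi$ appended as a row, let $\bar z_x=\max_{z\in\mathcal{C}}z_x$, and let $e_x$ be the $x$-th unit vector. The span of $A\mathcal{W}$ is the span of the $Ae_x$ with $\bar z_x>0$. Its dimension $r'$ is at most $r+1$, and it is positive because $\sum_xu_x<1$ excludes $0$ from $\mathcal{C}$.

Maximising a linear function $g$ over $A\mathcal{W}$ amounts to maximising $\sum_x|g(Ae_x)|z_x$ over $\mathcal{C}$, which we do at a vertex. Hence (F3) gives, in polynomial time, vectors $w^1,\ldots,w^{r'}$ and $z^1,\ldots,z^{r'}\in\mathcal{C}$ with $|w^i|\leq z^i$, and a linear map $\eta\colon\operatorname{span}\mathcal{W}\to\mathbb{R}^{r'}$, such that
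\begin{equation}\label{eq:spanner}
Aw=\sum_i\eta_i(w)Aw^i,\qquad\max_{w\in\mathcal{W}}\|\eta(w)\|_\infty\leq2.
\end{equation}

A \emph{grid vector} is a vector $z$ with at most $r$ nonzero coordinates and with $z_x\in\{0,\bar z_x/K,2\bar z_x/K,\ldots,\bar z_x\}$ for all $x$. It satisfies $\|z\|\leq2r$, and every $z_xe_x$ lies in $\mathcal{W}$. Its \emph{signature} is
\begin{equation*}
\sum_x\lfloor K\eta(z_xe_x)\rfloor\in\{-2rK,\ldots,2rK\}^{r'}.
\end{equation*}

\begin{algorithm}
\caption{Approximate separation}\label{alg:sep}
\SetKwInOut{Input}{Input}
\Input{$p_{S,X}$, $\lambda$, $\delta$ and $\varphi\in\mathbb{Q}^a$}
\For{each power of two $\sigma\in[D_{\min},2N]$ with $\mathcal{C}\neq\varnothing$}{
For each signature that occurs, find a grid vector $z'$ with that signature that maximises $f(u+z')$ to within $\theta\sigma$\;
\For{each such $z'$}{
Minimise $\varphi\cdot v$ over all $v=u+(1-\theta)z'+\theta t\in\Delta$ with $t\geq0$ and $\|t\|\leq4r$\;
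If this is feasible, split the minimiser into vertices of $\Delta$ by (F2)\;
If one of these vertices $v'$ has $\varphi\cdot v'<\tilde D(v')$, return it\;
}
}
Accept\;
\end{algorithm}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
There are $N^{O(1)}$ scales. Both the signature and $f(u+z)$ are sums over $x$. The vectors $z'$ can therefore be found by a dynamic program that runs through $\mathcal{X}$, and whose state is the partial signature together with the number of nonzero coordinates used. It has at most $a(r+1)(4rK+1)^{r+1}(K+1)$ transitions, and it suffices to evaluate each $f_x$ to within $\theta\sigma/(2a)$. The inner loop takes polynomial time for each signature. This gives the running time.

Now suppose that some $v^*\in\mathcal{V}$ has $\varphi\cdot v^*<(1-\delta)D(v^*)$. We show that the algorithm does not accept. Consider the scale with $\sigma/2<D(v^*)\leq\sigma$, and let $z^*=v^*-u$. By Lemmas \ref{lem:vertex} and \ref{lem:mix}, $0\leq z^*\leq2\omega$ and $z^*$ has at most $r$ nonzero coordinates. It follows that $z^*\in\mathcal{C}$.

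Move each coordinate of $z^*$ that is not on the grid to the adjacent grid value at which $f_x(u_x+\cdot)$ is larger. This gives a grid vector $z^\circ$. Convexity gives $f(u+z^\circ)\geq D(v^*)$, and (\ref{eq:spanner}) gives $\|\eta(z^*-z^\circ)\|_\infty\leq2r/K$. Let $z'$ be the vector that the algorithm finds for the signature of $z^\circ$. Equality of the signatures gives $\|\eta(z^\circ-z')\|_\infty\leq r/K$. Thus
\begin{equation}\label{eq:round}
f(u+z')\geq D(v^*)-\theta\sigma,\quad\|\eta(z^*-z')\|_\infty\leq\frac{\theta}{r+1}.
\end{equation}

To correct the rounding error, let $\hat z=\frac1{r'}\sum_iz^i\in\mathcal{C}$ and
\begin{equation*}
t=\hat z+\frac{1-\theta}{\theta}\sum_i\eta_i(z^*-z')w^i.
\end{equation*}
By (\ref{eq:round}), the coefficient of each $w^i$ is at most $1/r'$ in absolute value. Hence $0\leq t\leq2\hat z$ and $\|t\|\leq4r$. By (\ref{eq:spanner}),
\begin{equation*}
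A\big(u+(1-\theta)z'+\theta t\big)=A\big((1-\theta)v^*+\theta(u+\hat z)\big).
\end{equation*}
The argument on the right lies in $\Delta$, and the one on the left is nonnegative, so it lies in $\Delta$ by (\ref{eq:fibre}). The linear program for $z'$ is therefore feasible. The last row of $A$ shows that its minimiser $v$ satisfies
\begin{equation*}
\varphi\cdot v\leq(1-\theta)\varphi\cdot v^*+\theta\sigma.
\end{equation*}
Lemma \ref{lem:mix} applies to every feasible point of that program. Together with (\ref{eq:round}), it gives
\begin{align*}
D(v)-\varphi\cdot v&\geq(1-\theta)\big(D(v^*)-\varphi\cdot v^*\big)-2\theta\sigma\\
&\qquad-2^{11}r^2\theta\big(2+\ln\tfrac1\theta\big)\sigma\\
&>\tfrac14\delta\sigma-2^{12}r^2\theta\big(2+\ln\tfrac1\theta\big)\sigma\geq0.
\end{align*}
Since $D$ is convex, some vertex $v'$ in the decomposition of $v$ has $\varphi\cdot v'<D(v')\leq\tilde D(v')$. So the algorithm returns a vertex.
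\end{proof}

\subsection{Recovering the protocol}

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
Use (F2) to find a set $\mathcal{V}_0$ of at most $a$ vertices whose convex hull contains $p$. For a rational threshold $J$, apply (F1) to the system
\begin{equation*}
\varphi\cdot p\leq J,\qquad\forall v\in\mathcal{V}\colon\ \varphi\cdot v\geq\tilde D(v).
\end{equation*}
Answer a query $\varphi$ with the first inequality if it is violated, and otherwise call Algorithm \ref{alg:sep}. There are two outcomes.

If Algorithm \ref{alg:sep} accepts some query $\varphi$, we stop. For an optimal $\alpha$ in (\ref{eq:lp}) we then have
\begin{equation}\label{eq:high}
(1-\delta)\OPT\leq\sum_v\alpha_v\,\varphi\cdot v=\varphi\cdot p\leq J.
\end{equation}

Otherwise every query is answered by a violated inequality. These answers are valid both for the empty polyhedron and for the polyhedron defined by the returned inequalities. The run must therefore report emptiness, and the latter polyhedron is empty. Restrict (\ref{eq:lp}) to $\mathcal{V}_0$ and the polynomially many returned vertices, and replace $D$ by $\tilde D$. This program is feasible, and by duality its value exceeds $J$.

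At $J=0$ the set $\mathcal{V}_0$ already gives a program of value greater than $J$, and at $J=a$ we have $(1-\delta)\OPT\leq J$. Bisect until the two thresholds differ by at most $\delta D_{\min}\leq\delta\OPT$. By (\ref{eq:high}), the restricted program at the lower threshold has value at least $(1-2\delta)\OPT$. By Lemma \ref{lem:lp}, an optimal basic solution of it gives a private protocol with $b\leq a$ and utility at least
\begin{equation*}
\frac{1-2\delta}{1+\delta}\OPT\geq(1-3\delta)\OPT.
\end{equation*}
We obtain a $\delta$-optimal protocol by running this with $\delta/4$.

The number of queries and their bit length are $(N+\log\frac1\delta)^{O(1)}$. The time bound now follows from Proposition \ref{prop:sep} and the inequality $(\ln\frac2\delta)^j\leq2\,j!/\delta$, used with $j=r+O(1)$.
\end{proof}

\begin{remark}
The same time bound suffices for an additive error $\delta$. Indeed, $\OPT\leq\ln a$, and dividing $\delta$ by $\max(1,\ln a)$ costs a factor of at most $(r+3)!\,a$. The lower bounds below also hold for additive error, with the same proofs.
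\end{remark}

\section{Lower bounds}\label{sec:lower}

ETH states that for some $s>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{sn})$. SETH states that for every $s<1$, this holds for $q$-SAT for some $q$ \cite{ip}. By the Sparsification Lemma \cite{ipz}, we may assume in both statements that there are at most $Cn$ clauses, for a constant $C$ depending on $s$ and $q$.

\begin{theorem}\label{thm:lower}
Fix either metric and any $\varepsilon\geq0$ with $\e^\varepsilon$ rational. Consider the task of computing the matrix of a $\delta$-optimal protocol from $p_{S,X}$ and $\delta$, on inputs with $\#\mathcal{S}=c$.
\begin{enumerate}
\item Under ETH, there is a $\gamma_0>0$ such that for all sufficiently large $c$, this cannot be done in time $O((N+\log\frac1\delta)^{\gamma_0c})$.
\item Under SETH, for all $\gamma\in(0,1)$ and $\kappa\geq1$ and all sufficiently large $c$, this cannot be done in time $O(\delta^{-(1-\gamma)c}N^\kappa)$.
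\end{enumerate}
\end{theorem}

The implied constants may depend on $c$. Since $r\leq c$, this gives the third part of Theorem \ref{thm:main}. The proof uses the following intermediate problem.

\begin{definition}
A \emph{$(k,d,M)$-instance} consists of disjoint nonempty finite sets $\mathcal{X}_1,\ldots,\mathcal{X}_k$ and a vector $w(x)\in\{-M,\ldots,M\}^d$ for each of their elements. A tuple in $\prod_j\mathcal{X}_j$ is \emph{zero-sum} if $\sum_jw(x_j)=0$. The instance is \emph{positive} if some distribution on the zero-sum tuples has all $k$ marginals uniform. It is \emph{negative} if there is no zero-sum tuple. It is \emph{centred} if the averages of $w$ over the $k$ sets add up to zero.
\end{definition}

Positive instances are centred. We ask for uniform marginals because a single zero-sum tuple involves too little probability to change $\OPT$ by the amount we need.

\subsection{From zero sums to the Privacy Funnel}

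Fix $k$ and $\lambda$. Let $\pi=(\lambda+1)^{-2}$, and let $T\in\{0,\ldots,k\}$ have probabilities $\pi_0=1-\pi$ and $\pi_j=\pi/k$ for $j\geq1$. We first study the case in which $T$ is both the data and the secret. Let $P$ be the polytope of all $\tau=(\tau_0,\ldots,\tau_k)\geq0$ with $\sum_j\pi_j\tau_j=1$ whose coordinates satisfy the privacy inequalities. For both metrics, $P\subseteq[\lambda^{-1},\lambda]^{k+1}$. Put $F(\tau)=\sum_j\pi_j\tau_j\ln\tau_j$.

Define $\tau^+$ and $\tau^-$ by $\sum_j\pi_j\tau^\pm_j=1$ and
\begin{equation*}
\tau^\pm_1=\cdots=\tau^\pm_k=\begin{cases}\lambda^{\pm1}\tau_0^\pm&\text{for LDP,}\\ \lambda^{\pm1}&\text{for LIP.}\end{cases}
\end{equation*}
Both points lie in $P$; for LIP this follows from $\pi\leq1/(\lambda+1)$. The all-ones vector $\mathbf{1}$ is a convex combination $\alpha_+\tau^++\alpha_-\tau^-$. Hence $\mathbb{P}(B=\pm|T=j)=\alpha_\pm\tau_j^\pm$ defines a binary protocol, of utility
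\begin{equation*}
I_0=\I(T;B)=\alpha_+F(\tau^+)+\alpha_-F(\tau^-).
\end{equation*}
Let $\xi(\tau)=\min_\pm\|\tau-\tau^\pm\|_\infty$. The next lemma, proved in the Appendix, says that $B$ is optimal and that deviating from it has a linear cost.

\begin{lemma}\label{lem:base}
There are a linear function $\ell$ with $\ell(\mathbf{1})=I_0$ and a constant $\zeta_0>0$ such that $\ell(\tau)-F(\tau)\geq\zeta_0\,\xi(\tau)$ for all $\tau\in P$.
\end{lemma}

\begin{proposition}\label{prop:gadget}
Fix the metric and $\lambda,k,d$. There is a rational $\zeta>0$ with the following property. From a centred $(k,d,M)$-instance one can compute in polynomial time a distribution $p_{S,X}$ with $c=k+d+2$ and $a=1+\sum_j\#\mathcal{X}_j$ such that
\begin{align*}
\OPT&\geq I^*&&\text{if the instance is positive,}\\
\OPT&\leq I^*-\zeta/M&&\text{if the instance is negative,}
\end{align*}
where $I^*=I_0+\frac\pi k\sum_j\ln\#\mathcal{X}_j$.
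\end{proposition}

\begin{proof}
Append to $w$ the coordinate $w_{d+1}=-\sum_{i\leq d}w_i$, so that $|w_i|\leq dM$ for all $i\leq d+1$. Let $\mathcal{X}_0$ consist of one new symbol, let $\mathcal{X}=\bigcup_{j=0}^k\mathcal{X}_j$, and let $T$ be the index of the set that contains $X$. The secrets are as follows.
\begin{itemize}
\item The secret $0$ has probability $1-\pi$, and each of $1,\ldots,k$ has probability $\pi/(2k)$. Given $S=j\leq k$, the record $X$ is uniform on $\mathcal{X}_j$.
\item For $1\leq i\leq d+1$, the secret $k+i$ has probability $\pi/(2d+2)$. Given this secret, $X\notin\mathcal{X}_0$, and
\begin{equation*}
p_{x|k+i}=\frac{1}{k\,\#\mathcal{X}_j}\Big(1+\frac{w_i(x)}{dM}\Big),\quad x\in\mathcal{X}_j,\ j\geq1.
\end{equation*}
These numbers sum to $1$ because the instance is centred.
\end{itemize}
Since $\sum_iw_i=0$, we have $\mathbb{P}(T=j)=\pi_j$, and $X$ is uniform on $\mathcal{X}_j$ given $T=j$. Thus $I^*=I_0+\Ent(X|T)$, and every protocol satisfies
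\begin{equation}\label{eq:chain}
I^*-\I(X;Y)=I_0-\I(T;Y)+\Ent(X|T,Y).
\end{equation}

For an output $y$, let $\tau_j=\mathbb{P}(Y=y|T=j)/\mathbb{P}(Y=y)$, and let $\mu_{j,i}=\mathbb{E}[w_i(X)|T=j,Y=y]$ for $j\geq1$. Then $\Lambda_j=\tau_j$ for $0\leq j\leq k$, and
\begin{equation}\label{eq:lift}
\Lambda_{k+i}=\frac1k\sum_{j=1}^k\tau_j\Big(1+\frac{\mu_{j,i}}{dM}\Big).
\end{equation}

\emph{Positive instances.} Let $\nu$ be a distribution on the zero-sum tuples with uniform marginals. Draw a tuple from $\nu$, conditioned on $x_T=X$ if $T\neq0$. Draw $B$ from $T$ with fresh randomness, and publish the tuple and $B$. The tuple has law $\nu$ given any value of $(T,B)$. Hence $\I(T;Y)=I_0$, and every output has $\tau=\tau^\pm$. Also $\mu_{j,i}=w_i(x_j)$, so (\ref{eq:lift}) gives $\Lambda_{k+i}=\tau_1$, and the protocol is private. Since $T$ and $Y$ determine $X$, its utility is $I^*$ by (\ref{eq:chain}).

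\emph{Negative instances.} Take any private protocol and any output $y$. Then $\tau\in P$. Fix a sign $\pm$ for which $\|\tau-\tau^\pm\|_\infty=\xi:=\xi(\tau)$. The privacy inequality for the secret $k+i$, compared with the secret $0$ in the case of LDP, gives
\begin{equation*}
\pm(\Lambda_{k+i}-\tau_1^\pm)\leq\lambda\xi.
\end{equation*}
Replacing each $\tau_j$ by $\tau_1^\pm$ changes (\ref{eq:lift}) by at most $2\xi$. As $\tau_1^\pm\geq1/\lambda$, it follows that
\begin{equation}\label{eq:means}
\forall i\leq d+1\colon\quad\pm\sum_{j=1}^k\mu_{j,i}\leq3\lambda^2kdM\xi.
\end{equation}

Let $H_j=\Ent(X|T=j,Y=y)$, and let $x_j$ be a most likely value of $X$ under this conditioning. Its probability is at least $\e^{-H_j}\geq1-H_j$, so $|\mu_{j,i}-w_i(x_j)|\leq2dMH_j$. The integer vector $\sum_{j\geq1}w(x_j)\in\mathbb{Z}^{d+1}$ is nonzero and its coordinates sum to zero. Hence some $i$ has $\pm\sum_jw_i(x_j)\geq1$, and (\ref{eq:means}) gives
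\begin{equation*}
1\leq3\lambda^2kdM\xi+2dM\sum_{j=1}^kH_j.
\end{equation*}
We have $\Ent(X|T,Y=y)=\sum_{j\geq1}\pi_j\tau_jH_j\geq\frac{\pi}{k\lambda}\sum_{j\geq1}H_j$. With Lemma \ref{lem:base}, we get
\begin{equation*}
\ell(\tau)-F(\tau)+\Ent(X|T,Y=y)\geq\zeta/M
\end{equation*}
for any $\zeta\leq\min\{\zeta_0/(3\lambda^2kd),\,\pi/(2\lambda kd)\}$. Now average over $y$. The mean of $\tau$ is $\mathbf{1}$ and the mean of $F(\tau)$ is $\I(T;Y)$, so the left side becomes the right side of (\ref{eq:chain}).
\end{proof}

\subsection{From satisfiability to zero sums}

The gap in Proposition \ref{prop:gadget} has order $1/M$, and each coordinate of $w$ costs one secret. For a tight exponent, we therefore need $M^d$ to be only slightly more than $2^n$.

\begin{proposition}\label{prop:sat}
For all $q\geq3$, $C\geq1$ and $\gamma'>0$ there is a $C'$ such that the following holds for all sufficiently large $k$ and all $d>2^k$. A $q$-CNF formula with $n$ variables and at most $Cn$ clauses can be transformed, in time $O(2^{C'n/k})$, into a $(k,d,M)$-instance with
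\begin{equation*}
M=O\big(2^{(1+\gamma')n/(d-2^k)}\big).
\end{equation*}
The instance is positive if the formula is satisfiable, and negative otherwise. The implied constants do not depend on the formula.
\end{proposition}

The proof is in the Appendix. It splits a satisfying assignment into shares among $k$ local tests, so that the view of each test is uniformly distributed.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take an instance that is positive or negative. If it is not centred, it is negative. Otherwise apply Proposition \ref{prop:gadget}, and compute a $\delta$-optimal protocol for
\begin{equation*}
\delta=\frac{\zeta}{4M\lceil\log_2a\rceil}.
\end{equation*}
Since $\OPT\leq\ln a$, its utility is at least $I^*-\zeta/(4M)$ in the positive case. In the negative case it is at most $I^*-\zeta/M$. We tell the cases apart by evaluating the utility and $I^*$ to within $\zeta/(8M)$. In both applications below, $M$ and the length of the output are $2^{O(n)}$. So $O(n)$ bits of each matrix entry suffice, and the evaluation multiplies the running time by $n^{O(1)}$. Here and below, implied constants may depend on $c$.

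1) Take $s$ and $C$ from ETH, and apply Proposition \ref{prop:sat} with $q=3$, $\gamma'=1$, $k=c-3$ and $d=2^k+1$. Replace each $w(x)$ by the integer $\sum_i(kM+1)^{i-1}w_i(x)$. This preserves the set of zero-sum tuples, and gives a $(k,1,2^{O(n)})$-instance. The resulting distribution has $c$ secrets, and $N+\log\frac1\delta\leq2^{C'n/k}n^{O(1)}$. Let $\gamma_0=s/(3C')$. For large $c$, an algorithm as in the statement would decide satisfiability in time $2^{2sn/3}n^{O(1)}$, a contradiction.

2) Take $q$ and $C$ from SETH for $s=1-\gamma/2$. Apply Proposition \ref{prop:sat} with $\gamma'=\gamma/8$, a fixed large $k\geq12\kappa C'/\gamma$, and $d=c-k-2$. For large $c$ we have $c/(d-2^k)\leq1+\gamma/8$. Since $1/\delta=O(nM)$ and $(1-\gamma)(1+\gamma/8)^2\leq1-2\gamma/3$, we get
\begin{equation*}
\delta^{-(1-\gamma)c}N^\kappa\leq2^{(1-2\gamma/3)n}\,2^{\gamma n/12}\,n^{O(1)}.
\end{equation*}
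An algorithm as in the statement would thus decide satisfiability in time $2^{(1-7\gamma/12)n}n^{O(1)}=O(2^{sn})$, a contradiction.
\end{proof}

\section{Conclusions and future work}

For both LDP and LIP, a protocol within a factor $1-\delta$ of the optimum can be found in time polynomial in the input length and $1/\delta$ whenever the rank is bounded. The rank affects the exponent of $1/\delta$ but not that of the input length. Under SETH, this exponent is optimal to first order at every privacy level.

Several questions remain. We have not tuned the constants or implemented the scheme, and a practical version would have to avoid the ellipsoid method behind (F1). We do not know whether the factor $r^{O(r)}$ can be reduced to $2^{O(r)}$. For the algorithm of Theorem \ref{thm:exact}, the best exponent is determined only up to a constant factor. Finally, our dynamic program relies on $D$ being a sum over the inputs of the protocol. This fails for protocols that also read $S$, such as Conditional Reporting \cite{lts}.

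\appendices

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
1) Since $f_x(p_x)=f_x'(p_x)=0$ and $f_x''(t)=1/t$, we have
\begin{equation*}
\sigma\geq f_x(v_x)\geq\frac{(v_x-p_x)^2}{2(p_x+|v_x-p_x|)}.
\end{equation*}
If $|v_x-p_x|\leq p_x$, this gives $|v_x-p_x|\leq2\sqrt{\sigma p_x}$. Otherwise it gives $|v_x-p_x|\leq4\sigma$. In both cases $|v_x-p_x|\leq\omega_x$, and the claim follows.

2) Let $g,h\geq0$ be distinct, and put $m=(1-\theta)g+\theta h$ and $R(g,h)=(g-h)^2/\max(g,h)$. Let $R(g,g)=0$. With $\psi(g,m)=g\ln(g/m)-g+m\geq0$, we have
\begin{multline}\label{eq:jensen}
(1-\theta)f_x(g)+\theta f_x(h)-f_x(m)\\
=(1-\theta)\psi(g,m)+\theta\psi(h,m).
\end{multline}
From $\ln y\leq y-1$ and $m\geq\theta\max(g,h)$, we get $\psi(g,m)\leq(g-m)^2/m\leq\theta R(g,h)$. If $h<g$, then $m\geq(1-\theta)g$, and in the same way $\psi(h,m)\leq R(g,h)$. If $h>g$, put $y=(h-g)/h\in(0,1]$. Convexity in $y$ gives
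\begin{equation*}
\ln(h/m)=-\ln(1-(1-\theta)y)\leq y\ln\tfrac1\theta,
\end{equation*}
and therefore
\begin{align*}
\psi(h,m)&\leq\psi(h,m)+\psi(m,h)\\
&=(h-m)\ln(h/m)\leq R(g,h)\ln\tfrac1\theta.
\end{align*}
So the left side of (\ref{eq:jensen}) is at most $\theta(2+\ln\frac1\theta)R(g,h)$. This also holds for $g=h$.

Take $g=u_x+z_x$ and $h=u_x+t_x$, and let $y_x=|z_x-t_x|\leq4r\omega_x$. We have $u_x+\omega_x\geq\max(\sigma,p_x)$. If $y_x>0$, it follows that
\begin{equation*}
R(g,h)\leq\frac{y_x^2}{u_x+y_x}\leq y_x\frac{4r\omega_x}{u_x+\omega_x}\leq256\,r\sigma\frac{y_x}{\omega_x}.
\end{equation*}
Sum over $x$, and use $\|z-t\|\leq8r$ and $f(u+t)\geq0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:base}]
If $\lambda=1$, then $P=\{\mathbf{1}\}$ and we take $\ell=0$. Suppose $\lambda>1$. Put $\bar\tau=\frac1k\sum_{j\geq1}\tau_j$, and let $\ell$ be the linear function of $(\tau_0,\bar\tau)$ that agrees with $F$ at $\tau^+$ and $\tau^-$. Then $\ell(\mathbf{1})=I_0$. We first show that the strictly concave function $G=\ell-F$ is positive on $P\setminus\{\tau^+,\tau^-\}$.

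\emph{LIP.} On $P$, the coordinate $\tau_0$ is a decreasing affine function of $\bar\tau\in[\lambda^{-1},\lambda]$. Bound $\tau_0\ln\tau_0$ from above by its chord over $[\tau_0^+,\tau_0^-]$, and every other $\tau_j\ln\tau_j$ by its chord over $[\lambda^{-1},\lambda]$. The resulting bound on $F$ is affine in $\bar\tau$ and exact at $\tau^\pm$, so it equals $\ell$ on $P$. Equality in the first chord bound forces $\bar\tau=\lambda^{\pm1}$, and hence $\tau=\tau^\pm$.

\emph{LDP.} For a positive vector $t$, write $m(t)=\sum_j\pi_jt_j$. Every point of $P$ is a multiple of a point of $[1,\lambda]^{k+1}$. It is therefore a convex combination of the points $t/m(t)$ with $t\in\{1,\lambda\}^{k+1}$. By strict concavity, it suffices to show that $G>0$ at those of these points that differ from $\tau^\pm$.

Fix $t_0$, and let $y$ be the fraction of the indices $j\geq1$ with $t_j\neq t_0$. The case $y=1$ gives $\tau^\pm$. In the expression
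\begin{equation*}
m(t)\,G\Big(\frac{t}{m(t)}\Big)=\ell(t)-\sum_j\pi_jt_j\ln t_j+m(t)\ln m(t),
\end{equation*}
the first two terms on the right are affine in $y$. So is $m(t)\geq1$, with slope $\pm\pi(\lambda-1)$. The expression thus extends to a function $g(y)$ on $[0,1]$ with $g(0)=t_0I_0\geq I_0$, $g(1)=0$ and $g''\leq\pi^2(\lambda-1)^2$. Consequently
\begin{equation*}
g(y)\geq(1-y)\big(I_0-\tfrac12\pi^2(\lambda-1)^2y\big).
\end{equation*}
The probability of $B=+$ is $\lambda/(\lambda+1)$ given $T\neq0$, and $1/(\lambda+1)$ given $T=0$. Apply Pinsker's inequality to the law of $B$ given $T\neq0$. Since $\pi=(\lambda+1)^{-2}\leq\frac14$, we get
\begin{equation*}
I_0\geq2\pi(1-\pi)^2\frac{(\lambda-1)^2}{(\lambda+1)^2}>\pi^2(\lambda-1)^2.
\end{equation*}
Hence $g(y)>0$ for $y<1$.

\emph{The linear bound.} Choose $0<\varrho<\frac12\|\tau^+-\tau^-\|_\infty$ so small that, within distance $\varrho$ of $\tau^\pm$, the polytope $P$ coincides with its tangent cone at that point. By compactness, $G$ has a minimum $G_0>0$ on $\{\tau\in P:\xi(\tau)\geq\varrho\}$. On this set $G\geq G_0\xi/\lambda$, since $\xi\leq\lambda$. If $0<\xi(\tau)<\varrho$, extend the segment from the nearest $\tau^\pm$ through $\tau$ to length $\varrho$. Its endpoint lies in $P$ and has $\xi=\varrho$, so concavity gives $G(\tau)\geq G_0\xi(\tau)/\varrho$. We can take $\zeta_0=G_0/\lambda$.
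\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sat}]
Choose an integer $h\geq1$ such that $L=qh+1$ satisfies $hLC/(2^h-1)\leq\gamma'/2$. Put $\Gamma=\lfloor\sqrt{k/L}\rfloor$, and let $k$ be so large that $\Gamma\geq4LqC/\gamma'$. Let $m\leq Cn$ be the number of clauses.

\emph{Groups and colours.} Divide the clauses into $\Gamma^2$ groups of at most $\lceil m/\Gamma^2\rceil$ clauses, and let $V_g$ be the set of variables that occur in group $g$. Divide each group into bundles of at most $2^h-1$ clauses, using at most $m/(2^h-1)+\Gamma^2$ bundles in total.

We colour the variables so that the colouring $\chi$ is injective on every $V_g$. At most $qm/\Gamma$ variables occur in more than $\Gamma$ clauses, and each of these gets its own colour. Each remaining variable shares a group with fewer than $\Gamma q\lceil m/\Gamma^2\rceil$ others, and we colour these variables greedily. In total, at most $2qm/\Gamma+q\Gamma$ colours are used.

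\emph{Shares.} Introduce a bit $z_i$ for each variable $i$, and a bit $\rho_{l,j}$ for each $l\in\{1,\ldots,L\}$ and each colour $j$. These bits encode the truth assignment
\begin{equation}\label{eq:decode}
v_i=z_i\oplus\rho_{1,\chi(i)}\oplus\cdots\oplus\rho_{L,\chi(i)}.
\end{equation}
As an integer, the parity of bits $y_0,\ldots,y_L$ equals
\begin{equation*}
\frac12\Big(1-\prod_l(1-2y_l)\Big)=\sum_{J\neq\varnothing}(-2)^{\#J-1}\prod_{l\in J}y_l.
\end{equation*}
Modulo $2^h$, this polynomial has degree at most $h$. Let $E_\beta$ be the number of clauses of a bundle $\beta$ that $v$ violates. Modulo $2^h$, it is a polynomial of degree at most $qh<L$ in the bits. Each of its monomials therefore avoids all the bits $\rho_{l,\cdot}$ for some $l$. Sorting the monomials by such an $l$, we get
\begin{equation*}
E_\beta\equiv E_{\beta,1}+\cdots+E_{\beta,L}\pmod{2^h},
\end{equation*}
where the polynomial $E_{\beta,l}$ involves no $\rho_{l,\cdot}$.

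\emph{Local tests.} For each bundle $\beta$, introduce $h$-bit numbers $s_{\beta,1},\ldots,s_{\beta,L}$, and write $s_{\beta,0}$ for $s_{\beta,L}$. There is one test for each pair $(g,l)$. It reads the bits $z_i$ and $\rho_{l',\chi(i)}$ for $i\in V_g$ and $l'\neq l$, and the numbers $s_{\beta,l-1}$ and $s_{\beta,l}$ for the bundles $\beta$ of group $g$. It accepts if
\begin{equation}\label{eq:test}
s_{\beta,l}-s_{\beta,l-1}\equiv E_{\beta,l}\pmod{2^h}
\end{equation}
for all these bundles. This gives $L\Gamma^2\leq k$ tests. We bring their number up to $k$ with tests that read nothing and accept. Let $\mathcal{X}_j$ be the set of accepted assignments to the bits that the $j$-th test reads, labelled by $j$.

Suppose that one assignment to all bits passes every test. Summing (\ref{eq:test}) over $l$ gives $E_\beta\equiv0\pmod{2^h}$ for every bundle. Since $0\leq E_\beta<2^h$, the formula is satisfiable.

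Conversely, let $v$ satisfy the formula. Choose all $\rho_{l,j}$ and $s_{\beta,0}$ independently and uniformly. Define $z$ by (\ref{eq:decode}), and the other $s_{\beta,l}$ by (\ref{eq:test}). This is consistent at $l=L$ because $E_\beta=0$, so every test accepts. Consider the test $(g,l)$. The bits $\rho_{l,\chi(i)}$ with $i\in V_g$ are distinct, and the test does not read them. Hence the bits $z_i$ and $\rho_{l',\chi(i)}$ that it does read are independent and uniform. The numbers $s_{\beta,l-1}$ are independent and uniform given $z$ and $\rho$, and (\ref{eq:test}) then determines the $s_{\beta,l}$. So the view of each test is uniform on its set $\mathcal{X}_j$.

The total number of bits is
\begin{align*}
n'&\leq n+L\Big(\frac{2qm}{\Gamma}+q\Gamma\Big)+hL\Big(\frac{m}{2^h-1}+\Gamma^2\Big)\\
&\leq(1+\gamma')n+O(1).
\end{align*}
A test reads at most $(Lq+2h)\lceil m/\Gamma^2\rceil$ bits, and $\Gamma^2\geq k/(4L)$. With $C'=4LC(Lq+2h)+1$, we can therefore list all the $\mathcal{X}_j$, spending polynomial time on each element, in time $O(2^{C'n/k})$.

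\emph{Consistency as a zero sum.} It remains to define $w$ so that a tuple $(x_1,\ldots,x_k)$ is zero-sum exactly when its entries agree on all shared bits. Let $t=d-2^k$. Sort the bits into at most $2^k$ classes according to the set of tests that read them, and ignore the bits that no test reads. Cut the classes into registers of at most $\lceil n'/(2t)\rceil$ bits, using at most $2t+2^k$ registers. Each register holds an integer in $[0,Z)$, where $Z=2^{\lceil n'/(2t)\rceil}$.

For a register $R$, let $J_R$ be the set of tests that read it, and let $R_j$ be its value in $x_j$ for $j\in J_R$. Let $R_*$ be the value $R_j$ for the least such $j$. Define
\begin{equation*}
\Sigma_R=\sum_{j\in J_R}(R_j-R_*),\qquad\Sigma=\sum_R\sum_{j\in J_R}(R_j^2-R_*^2).
\end{equation*}
Since
\begin{equation*}
\sum_R\sum_{j\in J_R}(R_j-R_*)^2=\Sigma-2\sum_RR_*\Sigma_R,
\end{equation*}
the tuple is consistent if and only if $\Sigma$ and all $\Sigma_R$ vanish. Moreover $|\Sigma_R|<kZ$, so two conditions $\Sigma_R=\Sigma_{R'}=0$ are equivalent to the single condition $\Sigma_R+kZ\Sigma_{R'}=0$. Pairing the registers leaves at most $t+2^{k-1}+1\leq d$ conditions.

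The left side of each condition is a sum of $k$ integers of size $O(Z^2)$, of which the $j$-th depends only on $x_j$. We take these integers as the coordinates of $w(x_j)$, padded with zeros. Then $M=O(Z^2)=O(2^{(1+\gamma')n/t})$, as required.
\end{proof}

\end{document}
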